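# Nearly quadratic mixing for truncated and reweighted Dirichlet distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** Matsui, Motoki and Kamatani proved that resampling two coordinates at a time mixes rapidly for the discretized Dirichlet distribution, even when small parameters make the weights convex. We ask whether this remains true when the coordinates are confined to intervals or, more generally, when each coordinate carries its own log-concave likelihood. Their coupling then breaks down. We prove that, for all non-negative parameters and all such likelihoods, the relaxation time is $O(n^2\log^5\Delta)$ and the mixing time is $O(n^2\log^{10}\Delta\,\log\varepsilon^{-1})$. Here $n$ is the dimension, $1/\Delta$ is the grid size, $\varepsilon\le 1/2$ is the error, and the constants are absolute. For $n\ge3$ and large $\Delta\ge 2n$, we give a truncated example with relaxation time $\Omega(n^2\log\Delta/\log\log\Delta)$. The main tool is a consequence of the Brunn–Minkowski inequality, applied to random sections of boxes.

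## 1 Introduction

A Dirichlet distribution with parameters below one is a common model for a frequency vector in which most categories are rare. It is often combined with further information about the individual frequencies.

For example, known bounds $a_i\le p_i\le c_i$ give the truncated Dirichlet distribution, which arises in misclassification problems [6]. In population genetics, allele frequencies under heterozygote advantage have density proportional to $\exp(-\sigma\sum p_i^2)\prod p_i^{u-1}$, where $\sigma>0$ and $u$ is a scaled mutation rate [17]. In both examples each coordinate is reweighted by a log-concave function.

A natural sampler repeatedly picks two coordinates and resamples them given their sum. Dyer and Greenhill [5] proved rapid mixing for the uniform distribution with interval constraints. Matsui, Motoki and Kamatani [12] obtained the bound $\binom n2\ln((\Delta-n)/\varepsilon)$ for unconstrained Dirichlet weights, including the convex ones. Kijima and Matsui [10] obtained a similar bound for arbitrary log-concave weights. Can the weights of [12] and [10] be multiplied together?

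These proofs couple the two-coordinate distributions with totals $b$ and $b+1$ so that neither coordinate decreases. A single upper bound can make this impossible. Take weights $(x_1x_2)^{u-1}$ with any $u<1$, and impose $x_2\le3$. Then $\Pr[x_2=3]$ exceeds $1/3$ when the total is 4, and is below $1/3$ when the total is 5.

Other results do not cover the question either. Sharp estimates for the continuous chain [3, 16] concern unconstrained Dirichlet distributions. Estimates without log-concavity, such as those in [1, 2], require the coordinates to have identical or uniformly comparable weights; see the discussion in [7]. Morris and Sinclair [13] allow coordinates of very different scales, for the uniform measure on a box cut by a hyperplane. We know of no earlier polynomial bound for this chain under arbitrary truncation with parameters below one.

In this paper we show that the bound of [12] survives up to powers of $\log\Delta$, uniformly in the parameters and the likelihoods. We also show that the spectral gap of order $n^{-2}$ given by the coupling does not survive.

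The proof places two independent states near opposite vertices of a section of a box. It then uses a matrix of Izmestiev [8], which Narayanan, Shah and Srivastava [14] have used to define Markov chains on the vertices of a polytope. Exchanging coordinates between two states is an idea from the canonical path method [9, 13].

## 2 Markov chain and main results

Let $\Delta\ge n\ge2$ be integers and let $u_1,\dots,u_n\ge0$. For each $i$, let $\ell_i:\{1,\dots,\Delta\}\to[0,\infty)$ be *log-concave*: its support is an interval $J_i$, and $\ell_i(t)^2\ge\ell_i(t-1)\ell_i(t+1)$. Put $w_i(t)=t^{u_i-1}\ell_i(t)$, and define

$$\Omega=\Big\{x\in\prod_iJ_i\ \Big|\ \sum_ix_i=\Delta\Big\},\qquad g(x)=Z^{-1}\prod_iw_i(x_i),$$

where $Z$ normalizes $g$. We assume $\Omega\neq\emptyset$. Truncation is the case where each $\ell_i$ is the indicator of an interval.

The *$\{i,j\}$-line* through $x$ is the set of states that agree with $x$ outside $\{i,j\}$. A transition of the chain $\mathcal M$ from $x$ is as follows.

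**Step 1:** Choose one of the $N=\binom n2$ pairs $\{i,j\}$ uniformly.

**Step 2:** Draw the next state from $g$ conditioned on the $\{i,j\}$-line through $x$.

Let $\tau(\varepsilon)$ be the number of transitions needed, from the worst initial state, to come within total variation distance $\varepsilon$ of $g$. Throughout, $\lambda=\log_2\Delta$, and $C$ denotes an absolute constant that may change from line to line.

**Theorem 1.** *For all $u_i\ge0$, all log-concave $\ell_i$ and $0<\varepsilon\le1/2$,*
$$\tau(\varepsilon)\le Cn^2\lambda^{10}\ln\varepsilon^{-1}.$$

Write $\mathrm E$ and $\mathrm{Var}$ for the mean and variance under $g$, and $P_{ij}$ for conditional expectation on $\{i,j\}$-lines. The transition operator $P=N^{-1}\sum_{i<j}P_{ij}$ is reversible and positive semidefinite. For $f:\Omega\to\mathbb R$, put

$$\delta_{ij}=f-P_{ij}f,\qquad \mathcal D(f)=\sum_{i<j}\mathrm E\,\delta_{ij}^2 .$$

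The *relaxation time*, or inverse spectral gap, is $\sup_f N\,\mathrm{Var}f/\mathcal D(f)$.

**Theorem 2.** *For all $u_i\ge0$ and all log-concave $\ell_i$, every $f$ satisfies $\mathrm{Var}f\le C\lambda^5\mathcal D(f)$. Thus the relaxation time is at most $Cn^2\lambda^5$.*

**Theorem 3.** *There are absolute constants $c>0$ and $\Delta_0$ with the following property. Let $n\ge3$, $\Delta\ge\max(2n,\Delta_0)$, $0\le u_1\le1/\ln\Delta$ and $u_2=\dots=u_n=1$. For suitable upper bounds on the coordinates, both the relaxation time and $\tau(1/4)$ are at least $cn^2\ln\Delta/\ln\ln\Delta$.*

Besides standard facts on entropy and on Markov chains [11], we use one known result. It derives from the second Minkowski inequality for mixed volumes.

**Lemma 1** (Izmestiev [8, Theorem 2.4], in the form of [18, Theorem 3.3]). *Let $\Pi\subset\mathbb R^d$, $d\ge2$, be a polytope with the origin in its interior. There is a symmetric matrix $\mathsf M$, indexed by the vertices of $\Pi$, such that:*

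- *$\mathsf M(z,z')>0$ for adjacent vertices, and $\mathsf M(z,z')=0$ for distinct non-adjacent vertices;*
- *$\sum_{z'}\mathsf M(z,z')z'=0$ for every vertex $z$;*
- *$\mathsf M$ has exactly one positive eigenvalue, counted with multiplicity.*

For a segment centered at the origin, the $2\times2$ matrix of ones has the same properties.

## 3 Analysis of the mixing time

If $u_i>1$, we absorb $t^{u_i-1}$ into $\ell_i$. So assume $0\le u_i\le1$, and put $v_i(t)=t^{u_i-1}$. For $s\le t$ and $0\le h\le t-s$,

$$v_i(t)\le v_i(s)\le\frac ts\,v_i(t),\qquad \ell_i(s)\ell_i(t)\le\ell_i(s+h)\ell_i(t-h).\tag{1}$$

For $1\le p\le\Delta$, the inequality $1/t\le\log_2(1+1/t)$ gives

$$\sum_{t=1}^{p-1}\frac1t\le\lambda,\qquad\sum_{r=0}^{p-1}\frac{p}{(p-r)\max(r,1)}=1+2\sum_{t=1}^{p-1}\frac1t\le3\lambda.\tag{2}$$

If $x$ and $x'$ lie on one $\{i,j\}$-line, then

$$(f(x)-f(x'))^2\le2\delta_{ij}(x)^2+2\delta_{ij}(x')^2.\tag{3}$$

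Let $1_i$ be the $i$th unit vector. If integer vectors $s,s'$ have equal sums, then $s'-s$ is a sum of *transfers* $t(1_a-1_c)$ on distinct pairs, with integers $t>0$ and with $s'_a>s_a$, $s'_c<s_c$.

### 3.1 Good states

Let $L(x)=\prod_i\ell_i(x_i)$. Let $G_{ij}(x)$ be the maximum of $\log_2L$ on the $\{i,j\}$-line through $x$, minus $\log_2L(x)$. A line has at most $\Delta$ states, and $v_iv_j$ varies on it by a factor at most $\Delta$. So $x$ has conditional probability at most $\Delta2^{-G_{ij}(x)}$ on its line, and

$$P_{ij}2^{G_{ij}}\le\Delta^2.\tag{4}$$

Call $x$ *good* if $G_{ij}(x)\le8\lambda$ for every pair.

**Lemma 2.** *Let $S=\sum_{x,y\text{ good}}g(x)g(y)(f(x)-f(y))^2$. Then $\mathrm{Var}f\le2S+3\mathcal D(f)$.*

*Proof.* By (4), the set $\{G_{ij}>8\lambda\}$ has conditional probability at most $\Delta^{-6}$ on every $\{i,j\}$-line. Hence the good states have probability at least $31/32$. There is therefore a good $y$ such that $F=f-f(y)$ satisfies $\mathrm E[F^2;\text{good}]\le\frac{32}{31}S$.

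Writing $F=\delta_{ij}+P_{ij}F$ gives

$$\mathrm E[F^2;G_{ij}>8\lambda]\le2\mathrm E\,\delta_{ij}^2+2\Delta^{-6}\mathrm EF^2.$$

Summing over pairs, we get $\mathrm EF^2\le\frac{32}{31}S+2\mathcal D(f)+\frac1{16}\mathrm EF^2$. Since $\mathrm{Var}f\le\mathrm EF^2$, the lemma follows. □

Two good states can be moved a little towards each other at small cost. Let $x,y$ be good, let $d=y-x$, and suppose $d_jd_k<0$. Put $\xi=\operatorname{sgn}(d_j)(1_j-1_k)$ and $\rho=\min(|d_j|,|d_k|)$. By (1) and the goodness of $y$,

$$L(x)L(y)\le L(x+\rho\xi)L(y-\rho\xi)\le\Delta^8L(x+\rho\xi)L(y).$$

The function $\log L$ is concave along lines. Using also the symmetry between $x$ and $y$, we obtain

$$L(x)\le2L(x+t\xi),\quad L(y)\le2L(y-t\xi)\qquad\text{for integers }0\le t\le\rho/(8\lambda).\tag{5}$$

### 3.2 Boxes and the spectral gap

A *box* is a set $Q=\prod_k[\alpha_k,\beta_k]$, other than a point, with $\alpha_k,\beta_k\in J_k$ and $\sum_k(\alpha_k+\beta_k)=2\Delta$. Put

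$$b_k=\beta_k-\alpha_k,\qquad M=\max_kb_k,\qquad W(Q)=Z^{-2}\prod_kw_k(\alpha_k)w_k(\beta_k).$$

A *flag* of $Q$ is a pair $(x,j)$ with $x\in Q\cap\Omega$, $b_j>0$, and $x_k\in\{\alpha_k,\beta_k\}$ for all $k\ne j$. Its *antipode* is the state $\bar x=\alpha+\beta-x$, and its *margin* is $r=\min(x_j-\alpha_j,\beta_j-x_j)$. For an integer $m\ge1$, put

$$V_m=\sum_kb_k\min(b_k,m),\qquad Y_m(x)=\sum_{k:\,b_k>m}\Big(x_k-\frac{\alpha_k+\beta_k}2\Big).$$

**Lemma 3.** *For every box $Q$, every $m\ge1$ and every $f$,*

$$\sum_{(x,j)}b_j\Big(1+\frac{Y_m(x)^2}{V_m}\Big)(f(x)-f(\bar x))^2\le32M^2\sum_{(x,j)}\frac1{\max(r,1)}\sum_{i\ne j}\delta_{ij}(x)^2,$$

*where both sums run over the flags of $Q$.*

This is where Lemma 1 enters; the proof is in the Appendix.

We multiply Lemma 3 by $W(Q)/M^2$ and sum over boxes. A box with a flag is determined by $(x,\bar x,j,r)$. If $p=\min(x_j,\bar x_j)$, then (1) gives $W(Q)\le g(x)g(\bar x)\,p/(p-r)$. By (2), the right-hand sides add up to at most $192\lambda\mathcal D(f)$.

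Call a flag *$m$-regular* if $V_m+Y_m(x)^2\ge M^2/16$. For each $m$ we have shown that

$$\sum_Q\ \sum_{(x,j)\ m\text{-regular}}\frac{W(Q)\,b_j}{V_m}\,(f(x)-f(\bar x))^2\le C\lambda\mathcal D(f).\tag{6}$$

Next we attach a random regular flag to each pair of distinct good states $x,y$. Let $d=y-x$, and let $m\ge1$ be the power of two with

$$m/2<\min\big(\max_id_i,\ \max_i(-d_i)\big)\le m.$$

There are at most $3\lambda$ possible values of $m$. Put $\mu_i=\min(|d_i|,m)$.

**Step 1:** Choose $j$ with probability proportional to $|d_j|\mu_j$.

**Step 2:** Among the indices $k$ with $d_jd_k<0$ and $|d_k|\ge m/4$, choose one with probability proportional to $|d_k|^\lambda$.

**Step 3:** Put $H=\lfloor\mu_j/(100\lambda)\rfloor$. Choose $h,h'\in\{H,\dots,2H\}$ and $r\in\{0,\dots,H\}$ independently and uniformly.

**Step 4:** With $\xi$ as in (5), put $x'=x+h\xi$ and $y'=y-h'\xi$. Obtain $Q$ from the box spanned by $x'$ and $y'$ by extending its $j$th side by $r$ at both ends.

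Since $\rho\ge\mu_j/4\ge25\lambda H$, inequality (5) applies for all $t\le2H$. The vector $y'-x'$ has the same signs as $d$, and

$$(1-0.16/\lambda)|d_i|\le|y'_i-x'_i|\le b_i\le|d_i|\qquad\text{for all }i.\tag{7}$$

Because $r\le h,h'$, the set $Q$ lies in the box spanned by $x$ and $y$. So $Q$ is a box, and $(x',j)$ is a flag with antipode $y'$ and margin $r$.

This flag is $m$-regular. If $M\le m$, then $V_m\ge M^2$. If $M>m$, then all $d_i$ with $b_i>m$ have the same sign, by the choice of $m$, and (7) gives $|Y_m(x')|\ge M/4$.

Give each outcome of the procedure the *mass* $g(x)g(y)$ times its probability. Write $\mathbb E$ for the sum over all pairs and outcomes with these masses.

**Lemma 4.** *(a) The total mass producing a given $m$, box $Q$ and flag $(x',j)$ is at most $C\lambda^3W(Q)b_j/V_m$.*

*(b) Both $\mathbb E(f(x)-f(x'))^2$ and $\mathbb E(f(y)-f(y'))^2$ are at most $C\lambda\mathcal D(f)$.*

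*Proof.* (a) The flag determines $y'$, $r$ and the signs of $d$. The pair $(x,y)$ is then determined by $(k,h,h')$. By symmetry, assume $d_j>0$. Then

$$\alpha_j=x_j+h-r,\quad\beta_j=y_j-h'+r,\quad\alpha_k=y_k+h',\quad\beta_k=x_k-h.$$

The states $x+(h-r)\xi$ and $y-(h'-r)\xi$ have $j$th coordinates $\alpha_j,\beta_j$ and $k$th coordinates $\beta_k+r,\alpha_k-r$. So (5) and (1) give $L(x)L(y)\le4\prod_i\ell_i(\alpha_i)\ell_i(\beta_i)$. Applying (1) to the factors $v_j,v_k$ as well,

$$g(x)g(y)\le4W(Q)\Big(1+\frac{2H}{x_j}\Big)\Big(1+\frac{2H}{y_k}\Big).$$

Put $\eta=1+\min(b_j,m)/(100\lambda)$, which depends only on the given data. By (7), we have $H\le2\eta$, $H+1\ge\eta/2$ and $\mu_j\le200\lambda\eta$. Thus $h$ has at most $5\eta$ possible values, and they give distinct values of $x_j$. By (2), $\sum_h(1+4\eta/x_j)\le9\lambda\eta$. The same holds for $h'$. For fixed $k$, therefore,

$$\sum_{h,h'}g(x)g(y)\le C\lambda^2\eta^2W(Q).\tag{8}$$

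By (7), the choice in Step 1 has probability at most $400\lambda\eta b_j/V_m$. The choice in Step 3 has probability at most $8/\eta^3$.

For Step 2, let $O=\{i:d_id_j<0\}$. The indices of $O$ excluded there have total weight at most $n(m/4)^\lambda\le(m/2)^\lambda$, which is less than the largest weight in $O$. Also $b_k^\lambda\ge0.84|d_k|^\lambda$ by (7). So $k$ is chosen with probability at most $3b_k^\lambda/\sum_{i\in O}b_i^\lambda$. These last bounds sum to 3 over $k\in O$. Multiplying (8) by the three probability bounds and summing over $k$ proves (a).

(b) Apply (3) to $x$ and $x'$. The term $2\delta_{jk}(x)^2$ contributes at most $2\mathcal D(f)$.

For the other term, fix $j,k,\xi$ and $x'$, and let $p$ be the value in $x'$ of the coordinate raised by $\xi$. By (1) and (5), $g(x)\le2g(x')p/(p-h)$. Given $x,y,j,k$, the value $h$ has probability at most $2/\max(h,1)$. Summing over $y$ and $h$ with (2), the total mass is at most $12\lambda g(x')$. Each unordered pair comes from four triples $(j,k,\xi)$, so the bound follows. The argument for $y$ is the same. □

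*Proof of Theorem 2.* We have

$$S\le3\,\mathbb E\big[(f(x)-f(x'))^2+(f(x')-f(y'))^2+(f(y')-f(y))^2\big].$$

Lemma 4(b) bounds the outer terms. By Lemma 4(a) and (6), each value of $m$ contributes at most $C\lambda^4\mathcal D(f)$ to the middle term. Hence $S\le C\lambda^5\mathcal D(f)$, and Lemma 2 completes the proof. □

### 3.3 From the spectral gap to the mixing time

For $f\ge0$, let $\mathrm{Ent}f=\mathrm E[f\ln f]-\mathrm Ef\ln\mathrm Ef$. This functional is homogeneous and subadditive, it does not increase under conditional expectation, and $\mathrm{Var}\sqrt f\le\mathrm{Ent}f$. For a set $A$ of indices, put

$$f_A=\mathrm E[f\mid(x_i)_{i\in A}],\qquad\mathcal H_A=\mathrm{Ent}f-\mathrm{Ent}f_{A^c},\qquad\mathcal I=\sum_{i<j}\mathcal H_{\{i,j\}}.$$

Thus $\mathcal H_A$ is the average entropy of $f$ given the coordinates outside $A$. In particular $\mathcal D(\sqrt f)\le\mathcal I$.

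The next lemma is an approximate analogue of the inequality of Carlen, Lieb and Loss on the sphere [4]. It is proved in the Appendix.

**Lemma 5.** *If $A_1,\dots,A_q$ partition the indices, with $q\ge2$ and empty classes allowed, then*
$$\sum_a\mathrm{Ent}f_{A_a}\le2\,\mathrm{Ent}f+5\lambda q^2\,\mathrm Ef.$$

**Lemma 6.** *If $f\ge0$ and $\mathrm Ef=1$, then $\mathrm{Ent}f\le C\lambda^9\mathcal I+0.01$.*

*Proof.* Put $q=\lceil3\lambda\rceil+4$. We first use Theorem 2 to shrink the error in Lemma 5, in the spirit of Rothaus [15].

Let $\sigma=\mathrm E(\sqrt f-1)^2$. Then $\sigma\le2\mathrm{Var}\sqrt f\le C\lambda^5\mathcal I$. Split $f=f'+f''$, where $f''=f1_{\{f>4\}}$, and put $\kappa=\mathrm Ef''$. We have $\kappa\le4\sigma$ and

$$\mathrm{Ent}f'\le\mathrm E[f'\ln f'-f'+1]\le\mathrm E(f'-1)^2\le9\sigma.$$

Since $f\ln f-f+1\ge0$, we also have

$$\mathrm{Ent}f''\le\mathrm{Ent}f+\kappa+\kappa\ln(1/\kappa)\le\mathrm{Ent}f+5q\kappa+e^{-5q}.$$

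Apply Lemma 5 to $f''$, and bound the entropy of each $f'_{A_a}$ by $\mathrm{Ent}f'$. By subadditivity,

$$\sum_a\mathrm{Ent}f_{A_a}\le2\,\mathrm{Ent}f+K\mathcal I+2e^{-5q}\,\mathrm Ef,\qquad K=C\lambda^6q^2.\tag{9}$$

By homogeneity, (9) holds for every $f\ge0$.

Conditioning on the coordinates outside a set $B$ gives a distribution of the same form, with a total no larger than $\Delta$. So (9) holds for it with the same $q$ and $K$; the case $|B|\le1$ is trivial. Averaging, for every partition $A_1,\dots,A_q$ of $B$,

$$(q-2)\mathcal H_B\le\sum_a\mathcal H_{B\setminus A_a}+K\sum_{\{i,j\}\subseteq B}\mathcal H_{\{i,j\}}+2e^{-5q}.\tag{10}$$

Let $B_0=\{1,\dots,n\}$. Given $B_t$, assign its elements to $q$ classes independently and uniformly, and delete the first class to obtain $B_{t+1}$. Put $\omega=1-1/q$ and $T=q(q-2)$. Then

$$\frac{q\omega^2}{q-2}=1+\frac1T,\qquad e^{-q}\le\omega^T\le e^{-2}n^{-3}.$$

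Let $U_t$ be $\omega^{-2t}$ times the expectation of $\mathcal H_{B_t}$. A given pair lies in $B_t$ with probability $\omega^{2t}$, so (10) yields

$$U_t\le\Big(1+\frac1T\Big)U_{t+1}+\frac{K\mathcal I+2e^{-3q}}{q-2}\qquad(t<T).$$

We have $\mathcal H_B=0$ when $|B|\le1$, and always $\mathcal H_B\le\mathrm{Ent}f$. Also $\Pr[|B_T|\ge3]\le n^3\omega^{3T}$. Hence $U_T\le\mathcal I+e^{-2}\mathrm{Ent}f$, and

$$\mathrm{Ent}f=U_0\le e\big(\mathcal I+e^{-2}\mathrm{Ent}f+qK\mathcal I+2qe^{-3q}\big).$$

Since $7\le q\le8\lambda$, rearranging proves the lemma. □

The initial state may have arbitrarily small probability. The following lemma removes this dependence on the $\ell_i$.

**Lemma 7.** *From any initial state, after $\lceil CN\lambda\rceil$ transitions the chain is, with probability at least $0.97$, at a state $x$ with $\ln(1/g(x))\le CN\lambda$.*

*Proof.* Let $\phi_i=\log_2\ell_i$, and let $x^*$ maximize $L$ on $\Omega$. By optimality and concavity, each increment $\phi_i(x_i^*+1)-\phi_i(x_i^*)$ is at most each increment $\phi_j(x_j^*)-\phi_j(x_j^*-1)$, whenever these are defined within the supports. Subtracting one linear function from all the $\phi_i$ changes neither $g$ nor $G_{ij}$. So we may assume that each $\phi_i$ is maximal at $x_i^*$.

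Put $R=100N\lambda$. Obtain $\tilde\phi_i$ from $\phi_i$ by clipping its increments to $[-R,R]$. It is concave and maximal at $x_i^*$. Let

$$\Phi(x)=\sum_i\big(\tilde\phi_i(x_i^*)-\tilde\phi_i(x_i)\big)\in[0,2R\Delta],$$

and let $\tilde G_{ij}(x)$ be $\Phi(x)$ minus the minimum of $\Phi$ on the $\{i,j\}$-line through $x$.

An increment of $\log_2L$ along a line is a difference of an increment of $\phi_i$ and one of $\phi_j$. Clipping cannot reverse the sign of this difference or increase its size. Hence $\tilde G_{ij}\le G_{ij}$, and (4) with Jensen's inequality gives $P_{ij}\tilde G_{ij}\le2\lambda$.

Write $x^*-x$ as a sum of transfers. By concavity, the decrease of $\Phi$ under all the transfers together is at most the sum of its decreases under each one alone. Thus $\Phi\le\sum_{i<j}\tilde G_{ij}$. Since $P_{ij}\Phi=\Phi-\tilde G_{ij}+P_{ij}\tilde G_{ij}$, we get

$$P\Phi\le(1-1/N)\Phi+2\lambda.$$

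After $N\ln(2R\Delta)\le CN\lambda$ or more transitions, the mean of $\Phi$ is at most $3N\lambda$. So $\Phi<R$ with probability at least $0.97$. In that event no increment between $x$ and $x^*$ was clipped, and $L(x^*)\le2^RL(x)$. There are at most $\Delta^n$ states, and $\prod_iv_i$ varies by a factor at most $\Delta^n$. Therefore $1/g(x)\le2^R\Delta^{2n}$. □

*Proof of Theorem 1.* The density $f$ of the chain with respect to $g$ evolves by $f\mapsto Pf$. By convexity and Lemma 6,

$$\mathrm{Ent}\,Pf\le\mathrm{Ent}f-\frac{\mathcal I}N\le\mathrm{Ent}f-\frac{\mathrm{Ent}f-0.01}{CN\lambda^9}.$$

Start from a state supplied by Lemma 7. The entropy is then at most $CN\lambda$, so it falls below $0.02$ within $CN\lambda^{10}$ transitions. By Pinsker's inequality, the total variation distance is then at most $0.1$. Adding the failure probability $0.03$ shows that $\tau(1/4)\le CN\lambda^{10}$. Finally, $\tau(\varepsilon)\le\lceil\log_2\varepsilon^{-1}\rceil\,\tau(1/4)$; see [11, Section 4.5]. □

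## 4 A slower truncated example

A coupling that contracts some metric by a factor $1-\gamma$ gives a spectral gap of at least $\gamma$ [11, Theorem 13.1]. So the unconstrained chain of [12] has relaxation time at most $N$. Theorem 3 shows that, under truncation, no metric admits a contraction by $1-c/n^2$ with an absolute constant $c>0$.

*Proof of Theorem 3.* Put $M=\lfloor\sqrt\Delta\rfloor$ and $R=\lceil\ln M\rceil+3$. Impose the bounds

$$x_1\le RM,\qquad x_2\le c_2,\qquad x_3\le c_3,\qquad x_i\le1\quad(i\ge4),$$

where $c_2+c_3=\Delta-n+M+2$ and $|c_2-c_3|\le1$. The slacks $h_2=c_2-x_2$ and $h_3=c_3-x_3$ satisfy $h_2+h_3=M-1+x_1$. For large $\Delta_0$ we have $c_2,c_3>(R+1)M$. So there are exactly $M+t$ states with $x_1=t$, each of weight $t^{u_1-1}\in[1/t,e/t]$.

Let $A=\{x_1\le M\}$. When $u_1=0$, the weight of $A$ lies between $M\ln M$ and $M(2+\ln M)$, while its complement has weight at least $(R-1)M$. Increasing $u_1$ raises the weight of $A$ and lowers its probability. Hence $A$ has weight at least $M\ln M$, and $g(A)\le1/2$.

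Only the pairs $\{1,2\}$ and $\{1,3\}$ can change $x_1$. A $\{1,2\}$-line meeting $A$ has $h_3<2M$, so there are at most $2M$ such lines. The part of each line outside $A$ has weight at most $e\ln R$. This also bounds the unnormalized flow out of $A$ when that line is resampled. The pair $\{1,3\}$ behaves in the same way. At stationarity, therefore,

$$\Pr[X^1\notin A\mid X^0\in A]\le\frac{4e\ln R}{N\ln M}.$$

The relaxation time and $\tau(1/4)$ are each at least one quarter of the reciprocal of this probability [11, Chapters 7 and 13]. □

## 5 Conclusion

The pair-update sampler for the discretized Dirichlet distribution remains rapidly mixing under arbitrary interval constraints and separable log-concave likelihoods. For $n\ge3$ and large $\Delta\ge2n$, its worst-case relaxation and mixing times are $n^2$ up to powers of $\log\Delta$. We have not determined the correct powers. In particular, it remains open whether the mixing time is always $O(n^2\log\Delta)$.

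## References

[1] F. Barthe and E. Milman, Transference principles for log-Sobolev and spectral-gap with applications to conservative spin systems, arXiv:1202.5318.

[2] P. Caputo, On the spectral gap of the Kac walk and other binary collision processes, arXiv:0807.3415.

[3] P. Caputo, M. Quattropani and F. Sau, Aldous' spectral gap phenomena in stochastic exchange models, arXiv:2609.10450.

[4] E. Carlen, E. Lieb and M. Loss, A sharp analog of Young's inequality on $S^N$ and related entropy inequalities, J. Geom. Anal. 14 (2004) 487–520.

[5] M. Dyer and C. Greenhill, Polynomial-time counting and sampling of two-rowed contingency tables, Theoret. Comput. Sci. 246 (2000) 265–278.

[6] K.-T. Fang, Z. Geng and G.-L. Tian, Statistical inference for the truncated Dirichlet distribution and its application in misclassification, Biometrical J. 42 (2000) 1053–1068.

[7] A. Gaudillière and J. Reygner, Sampling the Fermi statistics and other conditional product measures, arXiv:0911.4565.

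[8] I. Izmestiev, The Colin de Verdière number and graphs of polytopes, Israel J. Math. 178 (2010) 427–444; arXiv:0704.0349.

[9] M. Jerrum and A. Sinclair, Approximating the permanent, SIAM J. Comput. 18 (1989) 1149–1178.

[10] S. Kijima and T. Matsui, Rapidly mixing chain and perfect sampler for logarithmic separable concave distributions on simplex, DMTCS Proc. AD (2005) 371–382.

[11] D. A. Levin and Y. Peres, Markov Chains and Mixing Times, 2nd ed., American Mathematical Society, 2017.

[12] T. Matsui, M. Motoki and N. Kamatani, A rapidly mixing approximate sampler of Dirichlet distribution, IPSJ SIG Notes, Algorithms 89-6 (2003).

[13] B. Morris and A. Sinclair, Random walks on truncated cubes and sampling 0-1 knapsack solutions, SIAM J. Comput. 34 (2004) 195–226.

[14] H. Narayanan, R. Shah and N. Srivastava, A spectral approach to polytope diameter, arXiv:2101.12198.

[15] O. S. Rothaus, Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities, J. Funct. Anal. 64 (1985) 296–313.

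[16] A. Smith, A Gibbs sampler on the $n$-simplex, Ann. Appl. Probab. 24 (2014) 114–130.

[17] G. A. Watterson, Heterosis or neutrality?, Genetics 85 (1977) 789–814.

[18] M. Winter, Rigidity, tensegrity and reconstruction of polytopes under metric constraints, arXiv:2302.14194.

## Appendix

*Proof of Lemma 3.* Discard the coordinates with $b_k=0$. If only one coordinate remains, then $x=\bar x$ for every flag and there is nothing to prove. Otherwise put $a_k=b_k/2+2^k\epsilon$ and

$$\Pi=\Big\{z\ \Big|\ \sum_kz_k=0,\ |z_k|\le a_k\text{ for all }k\Big\}.$$

For small $\epsilon>0$, no sum $\sum_k\pm a_k$ vanishes. So each vertex $z$ has exactly one *free* index $j$ with $|z_j|<a_j$. For each $i\ne j$, one edge leaves $z$ in the direction $-\operatorname{sgn}(z_i)(1_i-1_j)$, and these are all the edges at $z$.

If this edge ends at $z'$, put $l=|z_i-z_i'|$ and

$$\pi(z)=a_j,\qquad c(z,z')=a_ia_j/l.$$

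The function $c$ is symmetric, since it depends only on the two moving coordinates and on $l$. Write $\mathcal E(F)=\sum_{\text{edges}}c(z,z')(F(z')-F(z))^2$.

**(a) A Poincaré inequality.** We have $c(z,z')(z'-z)=-a_jz_i(1_i-1_j)$. Summing over $i\neq j$ gives

$$\sum_{z'\sim z}c(z,z')(z'-z)=-\pi(z)z.\tag{11}$$

Let $\mathsf M$ be the matrix of Lemma 1 for $\Pi$, and let $s(z)$ be its row sums. Then (11) also holds with $\mathsf M,s$ in place of $c,\pi$. The edge vectors at $z$ are linearly independent, so $\mathsf M(z,z')=c(z,z')s(z)/\pi(z)$ for $z'\sim z$. By symmetry and the connectivity of the edge graph, $s/\pi$ is a positive constant. We scale it to be 1. Then

$$F^{\mathsf T}\mathsf MF=\sum_z\pi F^2-\mathcal E(F).$$

Suppose that $F$ is odd, meaning $F(-z)=-F(z)$. Then $\mathbf 1^{\mathsf T}\mathsf MF=\sum\pi F=0$, while $\mathbf 1^{\mathsf T}\mathsf M\mathbf 1>0$. Since $\mathsf M$ has only one positive eigenvalue, $F^{\mathsf T}\mathsf MF\le0$. Thus

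$$\sum_z\pi F^2\le\mathcal E(F).\tag{12}$$

**(b) Inserting the factor $Y^2$.** Let $Y(z)=\sum_{b_k>m}z_k$ and $V=V_m$. Primes denote values at $z'$. The function $Y$ changes along an edge only if exactly one of $b_i,b_j$ exceeds $m$. In that case $l\le\min(b_i,m)+O(\epsilon)$. For small $\epsilon$, therefore,

$$\sum_{z'\sim z}c(z,z')(Y'-Y)^2\le\pi(z)\big(V/2+O(\epsilon)\big)\le\pi(z)V.$$

Let $X=\sum_z\pi Y^2F^2$. By (11) and summation by parts,

$$\begin{aligned}X&=\sum_{\text{edges}}c\,(Y'-Y)(Y'F'^2-YF^2)\\&=\sum_{\text{edges}}c\,(Y'-Y)(F'-F)(Y'F'+YF)+\sum_{\text{edges}}c\,(Y'-Y)^2FF'.\end{aligned}$$

By Cauchy–Schwarz, the first sum in the last line is at most $\sqrt{2VX\mathcal E(F)}\le X/2+V\mathcal E(F)$. By (12), the second is at most $V\mathcal E(F)/2$. Hence $X\le3V\mathcal E(F)$, and

$$\sum_z\pi F^2(1+Y^2/V)\le4\mathcal E(F).\tag{13}$$

**(c) Removing the perturbation.** Label a vertex by its free index $j$ and the signs of its other coordinates. The set of labels is constant for small $\epsilon$. As $\epsilon\to0$, the point $z+(\alpha+\beta)/2$ tends to a state $x(z)$ such that $(x(z),j)$ is a flag. Distinct vertices give distinct flags, and $x(-z)=\overline{x(z)}$. We apply (13) to $F(z)=f(x(z))-f(x(-z))$.

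Every flag with positive margin arises from a vertex. Now let $x\in\Omega$ be a corner of $Q$, with sign $\sigma_k=1$ if $x_k=\beta_k$ and $\sigma_k=-1$ otherwise. The flag $(x,j)$ arises exactly when $\sigma_j$ is the sign of $\sum_k\sigma_k2^k$. Since $\sum_k\sigma_kb_k=0$, these indices carry half of $\sum_jb_j$. As $\pi(z)\to b_j/2$, the left side of Lemma 3 is at most four times the limit of the left side of (13).

By central symmetry, $\mathcal E(F)\le4\mathcal E(f\circ x)$. An edge whose length tends to zero contributes nothing to $\mathcal E(f\circ x)$. For any other edge, the limiting length $l$ is a positive integer. Seen from the end with flag $(x,j)$, it equals $\min(b_i,x_j-\alpha_j)$ or $\min(b_i,\beta_j-x_j)$. So $l\ge\min(b_i,\max(r,1))$. Using $\max(r,1)\le M$, we get

$$\lim c(z,z')=\frac{b_ib_j}{4l}\le\frac{M^2}{4\max(r,1)}.$$

Apply (3) to each such edge, and charge each of its two terms to the corresponding end. This gives

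$$\lim\mathcal E(f\circ x)\le\frac{M^2}2\sum_{(x,j)}\frac1{\max(r,1)}\sum_{i\ne j}\delta_{ij}(x)^2.$$

The three factors of 4 above yield the constant $64/2=32$. □

*Proof of Lemma 5.* Let $s_a=\sum_{i\in A_a}x_i$. Under $g$, the vector $s$ has law $\hat g(s)\propto\prod_aZ_a(s_a)$, where $Z_a$ is the convolution of the weights $w_i$ with $i\in A_a$. It takes at most $\Delta^q$ values. Let $\hat g_a$ be the law of $s_a$.

**(a) The $Z_a$ are nearly log-concave.** We claim that

$$Z_a(t)Z_a(t')\le\Delta^2Z_a(t+h)Z_a(t'-h)\qquad(0\le h\le t'-t).\tag{14}$$

This is trivial for an empty class. Otherwise, take configurations $x,y$ on $A_a$ with totals $t,t'$. Change $x$ into $y$ by unit steps, one coordinate after another. At some moment the total is $t+h$. Let $z$ be the configuration at that moment, $j$ the current coordinate, and $z'=x+y-z$.

The triple $(z,z',j)$ determines $x$ outside $j$. It then determines $x_j$ from the total $t$, and hence $y$. By (1), the product of the weights of $x$ and $y$ is at most $\Delta$ times that of $z$ and $z'$. There are at most $n\le\Delta$ choices of $j$, which proves (14).

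**(b) A pointwise bound.** Let $s^*$ maximize $\hat g$, so that $\hat g(s^*)\ge\Delta^{-q}$. For $s$ in the support of $\hat g$, write $s-s^*$ as a sum of transfers. Let $s^{(a)}$ be $s^*$ plus the transfers that involve $a$. Then $s^{(a)}_a=s_a$, so $\hat g(s^{(a)})\le\hat g_a(s_a)$.

For fixed $c$, the numbers $s_c^{(a)}-s_c^*$ with $a\ne c$ have a common sign and add up to $s_c-s_c^*$. Applying (14) $q-2$ times gives

$$Z_c(s_c)^2Z_c(s_c^*)^{q-2}\le\Delta^{2q}\prod_aZ_c(s_c^{(a)}).$$

Taking the product over $c$, we obtain

$$\hat g(s)^2\le\Delta^{3q^2}\prod_a\hat g_a(s_a).\tag{15}$$

**(c) Entropy.** Assume $\mathrm Ef=1$ and put $\nu=fg$. Let $D$ be the relative entropy of the law of $s$ under $\nu$ with respect to $\hat g$, and define $D_a$ in the same way for $s_a$. Shannon entropy is non-negative, and that of $s$ is at most $q\ln\Delta$. Therefore

$$D_a\le\mathrm E_\nu\ln\frac1{\hat g_a(s_a)},\qquad D\ge\mathrm E_\nu\ln\frac1{\hat g(s)}-q\ln\Delta.$$

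By (15), $\sum_aD_a\le2D+5\lambda q^2$.

Given $s$, the classes are independent under $g$. Moreover, $\prod_a\nu(x_{A_a}\mid s_a)$ is a probability distribution on the states with class sums $s$. The chain rule and the non-negativity of relative entropy give

$$\sum_a(\mathrm{Ent}f_{A_a}-D_a)=\mathrm E_\nu\ln\frac{\prod_a\nu(x_{A_a}\mid s_a)}{g(x\mid s)}\le\mathrm E_\nu\ln\frac{\nu(x\mid s)}{g(x\mid s)}=\mathrm{Ent}f-D.$$

Adding the two bounds and using $D\le\mathrm{Ent}f$ proves the lemma. □
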